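# Target Tracking for Dynamic Pricing: Logarithmic Regret under Scarce Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with $k$ items posts prices to $n$ successive buyers. She does not know the distribution of their valuations and only sees which offers are accepted. The best known regret bounds grow at least like $\sqrt k$, even for regular distributions and small $k/n$. Babaioff et al. (2012) left open whether this order is necessary there. We show that it is not, by treating pricing under scarce supply as the tracking of an attainable target. For every regular distribution and almost every ratio $x=k/n$ below the monopoly sales rate, the regret is at most $\bigl(x(1-x)|R''(x)|+o(1)\bigr)\ln n$, where $R$ is the revenue curve. This constant cannot be improved outside a null set of clearing prices, and it is exactly twice the constant for a seller who knows the distribution. A variant keeps a logarithmic rate and also has regret $O(\sqrt k\ln n)$ for all regular distributions and all $k\le n$. The logarithmic rate extends to several products.

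## 1. Introduction

A seller who learns demand from her own sales usually pays a square-root regret. To locate the price that maximizes revenue, she must estimate a slope, and therefore post prices that she knows to be wrong. The situation changes when items are scarce, as with tickets for a popular concert. The right price is then the one that just sells the stock. It solves an equation, and every sale or refusal near that price carries information about the solution.

Brégère et al. (2019) exploited a similar feature in electricity demand management. When a moving target can be attained by mixing tariffs, the quadratic loss of their optimistic algorithm is bounded by *squared* estimation errors, whose sum is polylogarithmic. We use this idea to determine the regret of dynamic pricing with scarce supply, taking as the target the remaining stock per remaining buyer.

Section 2 sets up the model, and Section 2.4 describes the open questions and earlier work. Section 3 presents the algorithms and the main result. Section 4 identifies the optimal constant, and Section 5 treats several products. Proofs not given in the main text are in the supplementary material.

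**Notation.** For $u\in[0,1]$, let $u[1]=u$ and $u[0]=1-u$. The Bernoulli Kullback–Leibler divergence $\mathrm{kl}(q,u)$ is convex in $u$ and satisfies
$$2(q-u)^2\le \mathrm{kl}(q,u)\le\frac{(q-u)^2}{u(1-u)},\qquad (q-u)^2\le 2(q+u)\,\mathrm{kl}(q,u).\tag{1}$$
We write $\mathrm{KL}$ for the divergence between general distributions.

## 2. Setting and Model

### 2.1. Modeling of the Demand

Valuations are i.i.d. with an unknown atomless distribution $F$ on $[0,1]$. A price $p$ is accepted with probability $S(p)=1-F(p)$ and earns $r(p)=pS(p)$ on average. In terms of the sales rate $q$, the price and the revenue curve are
$$P(q)=\max\{p\in[0,1]:S(p)\ge q\},\qquad R(q)=qP(q).$$
Thus $S(P(q))=q$, the function $P$ is strictly decreasing, and $r(p)\le R(S(p))$. Let $p_\circ$ be the largest maximizer of $r$. The *monopoly sales rate* $q^\star=S(p_\circ)$ is the smallest maximizer of $R$.

*Assumption 1: regularity.* The function $r$ is concave on $[0,p_\circ]$, and $R$ is concave on $[0,q^\star]$.

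This covers both notions of regularity in use (Appendix A).

**Example 1.** Myerson's (1981) regular distributions are those for which $R$ is concave on $[0,1]$. They include the distributions with a monotone hazard rate, for which $q^\star\ge1/e$.

**Example 2.** Babaioff et al. (2012) call $F$ regular if it is twice differentiable and $r$ is concave on $[0,1]$.

Since $0\le R(q)\le q$, Assumption 1 makes $R$ strictly increasing on $[0,q^\star]$, with slopes in $[0,1]$. In particular, $P$ is locally Lipschitz on $(0,q^\star)$.

### 2.2. Tracking a Target Sales Rate

We compare the seller's revenue with
$$\mathrm{OPT}=\max_{p}\;p\min\{k,\,nS(p)\}=nR\bigl(\min\{k/n,\,q^\star\}\bigr).$$
This is an upper bound on the expected revenue of every pricing strategy, and even of the optimal offline auction for $F$. Indeed, a truthful, individually rational mechanism that serves a buyer with probability $q$ collects from him at most any concave majorant of $R$ evaluated at $q$ (see Alaei, 2014). The function $R(\min\{\cdot,q^\star\})$ is a nondecreasing such majorant, and Jensen's inequality gives the bound.

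Supply is *scarce* when $k/n<q^\star$. It is then desirable to sell everything at an even pace. If $k_t$ items remain before round $t$, the target sales rate is
$$c_t=\frac{k_t}{n-t+1}.$$
Every target in $[0,1]$ is attainable, because $S$ is continuous with $S(0)=1$ and $S(1)=0$.

### 2.3. Summary: Online Protocol

> **Protocol 1: Dynamic pricing with limited supply**
>
> **Input:** integers $1\le k\le n$. **Unknown:** $F$.
>
> For $t=1,\dots,n$:
> 1. Post a price $p_t\in[0,1]$, possibly at random, with $p_t=1$ if no item is left.
> 2. Observe the sale indicator $Y_t\sim\mathrm{Bernoulli}(S(p_t))$.
>
> **Aim:** minimize $\mathrm{Reg}=\mathrm{OPT}-\mathbb E\sum_{t=1}^n p_tY_t$.

A strategy is *detail-free* if it does not depend on $F$.

### 2.4. Literature Discussion: Pricing with Limited Supply

Babaioff et al. (2012) proved a regret bound $O((k\ln n)^{2/3})$ for regular distributions. With another tuning, they obtained $O(c_F\sqrt k\ln n)$ when $k/n$ is below a threshold depending on $F$, which can be taken as $1/4$ under a monotone hazard rate. They also ruled out bounds $c_Fk^\gamma$ with $\gamma<1/2$ over *all* distributions, and pointed out that this does not match their upper bound, which assumes regularity. Two questions remained. Is $\sqrt k$ the true order for regular distributions and scarce supply? Does the $\sqrt k$ bound hold for all regular distributions, without a condition on $k/n$? We answer no to the first and yes to the second.

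The continuous-time version with $k$ proportional to $n$ goes back to Besbes and Zeevi (2009). Under smoothness assumptions, Wang et al. (2014), Lei et al. (2014) and Chen and Gallego (2018) reach order $\sqrt n$, up to logarithmic factors. For unlimited supply, square-root regret is unavoidable (Kleinberg and Leighton, 2003; Paes Leme et al., 2023). Singla and Wang (2023) attain it, up to a logarithm, for all Myerson-regular distributions.

The logarithmic bounds that we know of need more information. With known demand, Jasin (2014) obtained $O(\ln n)$ by re-solving, which here means posting $P(c_t)$. Wang and Wang (2020) showed that this policy is within a constant of the optimal one, and that both lose order $\ln n$ against OPT. Logarithmic bounds are also known when values are observed (Li and Ye, 2022; Bray, 2024), when a linear demand is known or accurately estimated in advance (Ao et al., 2026), and, with a squared logarithm, for parametric demand over many short seasons (den Boer and Zwart, 2015).

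On the technical side, the logarithmic cost of tracking a fixed level is due to Lai and Robbins (1979). Theorem 2 of Brégère et al. (2019) handles moving targets and is our starting point. It does not apply directly, since it needs a linear model and does not control the drift of the target. We replace its confidence ellipsoid by a mixture weighted by description length, in the spirit of Barron and Cover (1991). Our choice of price is related to probabilistic bisection (Horstein, 1963) and defensive forecasting (Vovk et al., 2005). The lower bound adapts an argument of Rissanen (1984).

## 3. Main Result, with All Regular Distributions

### 3.1. Regret as a Tracking Loss

Playing the *action* $a\in[i/n,(i+1)/n]$ means posting one of the two endpoints at random, with mean $a$. The sale probability is $\bar S(a)$, where $\bar S$ interpolates $S$ linearly between multiples of $1/n$. The function $\bar S$ is nonincreasing and $n$-Lipschitz. We write $q_t=\bar S(a_t)$.

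If $q=\bar S(a)$ lies in $(0,q^\star)$, then $P(q)\le(i+1)/n$ by continuity of $P$. The expected revenue of the round is therefore at least $R(q)-1/n$.

For $x\in(0,q^\star)$, let $\lambda$ be the slope of a line supporting $R|_{[0,q^\star]}$ at $x$, and set
$$\Delta_x(q)=R(x)+\lambda(q-x)-R(q)\mathbf 1_{\{q<q^\star\}}.$$
Suppose that supply is scarce and that the strategy always sells exactly $k$ items. Then $\mathbb E\sum_t q_t=k$ and $\mathrm{OPT}\le nR(x)+\lambda(k-nx)$, so
$$\mathrm{Reg}\le 1+\mathbb E\sum_{t=1}^n\Delta_x(q_t).\tag{2}$$
The first-order terms have canceled. We will control what remains through
$$K(x)=\mathbb E\sum_{t=1}^n\mathrm{kl}(q_t,x).$$

### 3.2. Optimistic Algorithm: The Tracker

Let $1\le k\le n-1$. An *expert* $\omega=(h,\eta)$ consists of a dyadic width $\eta\in[0,1]$ and a continuous piecewise linear function $h$ on $[0,1]$. The function is given by a finite list of knots $(z_i,y_i)$ with dyadic coordinates, and $g=k/n+h$ must take its values in $(0,1)$.

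The expert regards $[g(a)-\eta,\,g(a)+\eta]$ as a confidence interval for $\bar S(a)$. Its forecast is optimistic:
$$f_t^\omega(a)=\text{the point of }[g(a)-\eta,\,g(a)+\eta]\text{ closest to }c_t.$$

The *depth* of a dyadic $u\in[-1,1]$ is the least $j\ge0$ with $2^ju\in\mathbb Z$. Put $\mu(u)=2^{-j-3}(j+1)^{-2}$, so that $\sum_u\mu(u)<1/2$. The prior weights $\pi_\omega=\mu(\eta)\prod_i\mu(z_i)\mu(y_i)$ then sum to less than $1$. Define
$$w_t^\omega=\pi_\omega\prod_{s<t}f_s^\omega(a_s)[Y_s],\qquad f_t(a)=\frac{\sum_\omega w_t^\omega f_t^\omega(a)}{\sum_\omega w_t^\omega}.$$
The function $f_t$ is continuous. The *tracker* follows the first applicable rule:

1. If $c_t\in\{0,1\}$, play $a_t=1-c_t$.
2. If $f_t(1)\ge c_t$, play $a_t=1$.
3. If $f_t(0)\le c_t$, play $a_t=0$.
4. Play a solution $a_t$ of $f_t(a_t)=c_t$, which exists by the intermediate value theorem.

### 3.3. Complete Algorithm: Testing for Scarcity

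The tracker sells the whole stock, which is a mistake when supply is ample. The *complete algorithm* therefore starts with a test.

In stage $j=1,2,\dots$, it posts each multiple of $2^{-j}$ in $(0,1)$ to $\lceil 2\cdot4^j\ln(2n)\rceil$ buyers and records the acceptance frequencies $\hat S$. The test succeeds, and stops, if two of these prices $p<p'$ satisfy
$$p\hat S(p)>p'\hat S(p')+2^{1-j}\qquad\text{and}\qquad \hat S(p')\ge k/n+2^{1-j}.\tag{3}$$
The test fails, and stops, if the next stage cannot be completed within the first $\sqrt k$ buyers.

Let $m<k$ be the number of buyers used. The algorithm continues with $n-m$ buyers and $k-m$ items. It runs the tracker after a success, and the elimination algorithm of Appendix D after a failure.

### 3.4. Statement of the Main Result

Let $\kappa=\sup_{0<q<q^\star}q(1-q)|R''(q)|$, with $\kappa=\infty$ if $R$ is not twice differentiable on $(0,q^\star)$. It is finite, for instance, when $F$ has a positive $C^1$ density on $[0,1]$.

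**Theorem 1.** *The complete algorithm is detail-free. For every $F$ satisfying Assumption 1, it has the following guarantees.*

*(a) For all $1\le k\le n$, we have $\mathrm{Reg}\le C\sqrt k\,\ln(2n)$, where $C$ is universal.*

*(b) If $\kappa<\infty$ and $0<\bar x<q^\star$, then $\mathrm{Reg}\le C_{F,\bar x}\ln^2(2n)$ for all $k\le\bar xn$.*

*(c) For almost every $x\in(0,q^\star)$, we have $\mathrm{Reg}=O(\ln n)$ when $k=\lfloor xn\rfloor$. If $F$ is twice differentiable, this holds for every $x\in(0,q^\star)$.*

**Comment:** The tracker uses a countable mixture, and we make no claim about its running time.

### 3.5. Analysis: Structure

The first result separates the error in tracking $c_t$ from the drift of $c_t$. The cost of the drift is given by an exact formula, whatever the tracking errors are. The proof is in Appendix B.

**Proposition 1.** *The tracker sells exactly $k$ items. For every expert $\omega$,*
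$$\mathbb E\sum_{t=1}^n\Bigl(\mathrm{kl}(q_t,c_t)-\mathrm{kl}\bigl(q_t,f^\omega_t(a_t)\bigr)\Bigr)\le\ln\frac1{\pi_\omega}.\tag{4}$$
*For every $x\in(0,1)$,*
$$K(x)=\mathbb E\sum_{t=1}^n\mathrm{kl}(q_t,c_t)+\ln\frac1{b(x)},\qquad\text{where } b(x)=\binom nk x^k(1-x)^{n-k}.\tag{5}$$
*Consequently, if an expert of width zero satisfies $\mathrm{kl}(\bar S,g)\le\theta\,\mathrm{kl}(\bar S,x)+\zeta$ on $[0,1]$, then*
$$(1-\theta)K(x)\le\ln(1/\pi_\omega)+\ln(1/b(x))+n\zeta.\tag{6}$$

By (6), an expert only needs to approximate $\bar S-x$ up to a constant *relative* error. This is why no nonparametric rate appears. The next two lemmas are proved in Appendices C and D.

**Lemma 1.** *For every atomless $F$, the tracker satisfies $K(k/n)\le C\ln^2(2n)$, where $C$ is universal.*

**Lemma 2.** *Under Assumption 1, the elimination algorithm has regret at most $C\sqrt k\ln(2k)$ for all $k\le n$, where $C$ is universal.*

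**Comment:** Lemma 2 combines known tools: the truncated revenue of Babaioff et al. (2012), the half-concavity of Singla and Wang (2023), and successive elimination (Even-Dar et al., 2006).

*Proof of Theorem 1.* Consider first the tracker alone, with $x=k/n<q^\star$ and $K=K(x)$. For $q<q^\star$ we have $\Delta_x(q)\le|q-x|$. If $\kappa<\infty$, we also have $\Delta_x(q)\le\kappa\,\mathrm{kl}(q,x)$, because $R+\kappa\,\mathrm{kl}(\cdot,x)$ is convex on $[0,q^\star)$. For $q\ge q^\star$,
$$\Delta_x(q)\le1\le\frac{\mathrm{kl}(q,x)}{2(q^\star-x)^2}.$$
By (1) and the Cauchy–Schwarz inequality, $\mathbb E\sum_t|q_t-x|\le2\sqrt{kK}$. Hence (2) gives
$$\mathrm{Reg}\le1+\min\bigl\{2\sqrt{kK},\,\kappa K\bigr\}+\frac{K}{2(q^\star-x)^2}.\tag{7}$$

We turn to the complete algorithm and write $L=\ln(2n)$. Removing $m$ buyers and $m$ items lowers OPT by at most $m\le\sqrt k$ and does not increase $k/n$. By Hoeffding's inequality, with probability at least $1-1/n$, every estimate in every stage $j$ has error at most $2^{-j}$. The complementary event costs at most $1$, so we assume these bounds.

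(a) If the test fails, apply Lemma 2. If it succeeds at stage $j$, then (3) gives $r(p)>r(p')$. Since $r$ is nondecreasing on $[0,p_\circ]$, this forces $p'>p_\circ$. Thus $q^\star\ge S(p')\ge k/n+2^{-j}$. Moreover $4^jL\le\sqrt k$, because stage $j$ was completed. Lemma 1 and (7) bound the remaining regret by $O(\sqrt kL+4^jL^2)=O(\sqrt kL)$.

(b) Choose dyadic $p<p'$ in the open interval $P\bigl((\bar x,q^\star)\bigr)$. Then $r(p)>r(p')$ and $S(p')>\bar x$, so (3) holds at some stage depending only on $F$ and $\bar x$. Completing that stage takes at most $C_0L$ buyers in total, with $C_0=C_0(F,\bar x)$. If $C_0L>\sqrt k$, then $\mathrm{Reg}\le k\le C_0^2L^2$. Otherwise the test succeeds with $m\le C_0L$, and we apply Lemma 1 and (7).

(c) As in (b), the test succeeds with $m=O(\ln n)$ for large $n$. Then $k-m=x(n-m)+O(\ln n)$, and Theorem 2(a) below applies to the worst such $m$. ∎

## 4. Exact Rates, with Proportional Supply

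*Assumption 2: smooth point.* The ratio $x$ lies in $(0,q^\star)$ and, as $q\to x$,
$$R(q)=R(x)+\lambda(q-x)+\tfrac12R''(x)(q-x)^2+o\bigl((q-x)^2\bigr).$$

A concave function has such an expansion almost everywhere. Under Assumption 1, almost every scarce ratio is therefore a smooth point. If $F$ is twice differentiable, all of them are, since the local Lipschitz property of $P$ forces $S'(P(x))\ne0$. Set
$$\Lambda=x(1-x)\,|R''(x)|.$$

**Theorem 2.** *Fix $x\in(0,1)$, let $k=\lfloor xn\rfloor$, and let $F$ range over the distributions satisfying Assumptions 1 and 2.*

*(a) The tracker has $\mathrm{Reg}\le(\Lambda+o(1))\ln n$. This remains true for any $k=xn+O(\sqrt n)$.*

*(b) For every detail-free strategy, there is a Lebesgue-null set $N\subset[0,1]$ such that every $F$ with $P(x)\notin N$ has*
$$\limsup_{n\to\infty}\ \mathrm{Reg}/\ln n\ \ge\ \Lambda.$$

*(c) The smallest regret of a pricing strategy that knows $F$ is $(\Lambda/2+o(1))\ln n$. The optimal offline auction earns $\mathrm{OPT}-O(1)$.*

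The proof is in Appendix E. By (c), the constants are unchanged if regret is measured against the optimal auction. Some exceptional set is needed in (b), since a strategy can be tailored to one distribution.

For uniform valuations and $x<1/2$, an informed seller thus loses about $x(1-x)\ln n$, and the tracker at most about twice that. The doubling can be read in (6). Ending with exactly $k$ sales contributes $\frac12\ln n$, and describing the clearing price to precision $n^{-1/2}$ contributes the same amount.

**Comment:** The constant $\Lambda$ is attained by the tracker, which presumes scarcity. Under a monotone hazard rate, scarcity is guaranteed whenever $x<1/e$. The complete algorithm pays an additional $O(\ln n)$ for its test.

## 5. Several Products

Suppose that the seller posts a vector $p\in[0,1]^d$. The buyer takes product $i$ with unknown probability $D_i(p)$, or nothing with probability $D_0(p)$. Let $r(p)=\sum_{i\ge1}p_iD_i(p)$. The stocks are $k_i=\lfloor nx_i\rfloor$ for $i\ge1$, where $x=(x_0,\dots,x_d)$ is a positive probability vector.

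*Assumption 3: nondegenerate clearing prices.* The map $D$ is continuous, with $D_i(p)=0$ if $p_i=1$, and $D_0(p)=0$ if some price is $0$. The equation $D(p)=x$ has a unique solution $z$. Near $z$, the map $(D_1,\dots,D_d)$ is $C^2$ with an invertible Jacobian.

The boundary conditions hold for unit-demand buyers with valuations in $(0,1)^d$. No monotonicity or concavity is assumed.

**Theorem 3.** *There is a detail-free strategy whose expected revenue is at least $nr(z)-O(\ln n)$ for every $D$ satisfying Assumption 3.*

The usual fluid benchmark is $n\max\{r(p):D_i(p)\le x_i\text{ for all }i\ge1\}$. It equals $nr(z)$ whenever all stock constraints bind at an optimum, and the regret against it is then logarithmic. The proof is in Appendix F.

---

# Supplementary Material

Appendix A verifies the two examples. Appendices B–F prove Proposition 1, Lemmas 1 and 2, and Theorems 2 and 3, in that order.

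## A. Examples 1 and 2 Satisfy Assumption 1

A function is concave on an open interval if it is touched at each point by a concave majorant. Concavity then extends to the endpoints below, since $r$ is continuous, $R$ is left-continuous, and $0\le R(q)\le q$.

*Example 1.* This is the half-concavity lemma of Singla and Wang (2023). Let $p_1\in(0,p_\circ)$. If $S(p_1)=1$, the majorant $p\mapsto p$ touches $r$ at $p_1$. Otherwise $R$ has a supporting line $\alpha-\beta q$ at $S(p_1)\ge q^\star$, with $\beta\ge0$. From $pS(p)\le\alpha-\beta S(p)$ we get $r(p)\le\alpha p/(p+\beta)$. Equality holds at $p_1$, because continuity of $P$ on $(0,1)$ gives $P(S(p_1))=p_1$.

*Example 2.* Let $q_1\in(0,q^\star)$. At $P(q_1)\in(p_\circ,1)$, the function $r$ has a supporting line $\alpha-\beta p$ with $\beta\ge0$. From $qP(q)\le\alpha-\beta P(q)$ we get $R(q)\le\alpha q/(q+\beta)$, with equality at $q_1$. ∎

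## B. Proof of Proposition 1

*Step 1: The stock is sold exactly.* If $c_t=0$, no sale occurs. If $c_t=1$, a sale occurs. By induction, $0\le k_t\le n-t+1$ for all $t\le n+1$, so $k_{n+1}=0$.

*Step 2: Comparison with an expert.* Each forecast lies between $g(a_t)\in(0,1)$ and $c_t$, so it gives positive probability to the realized outcome. Almost surely,
$$f_t(a_t)[Y_t]\le c_t[Y_t].$$
Indeed, the right side is $1$ under rule 1. Under rule 2 we have $Y_t=0$, under rule 3 we have $Y_t=1$, and under rule 4 there is equality.

The total weight is multiplied by $f_t(a_t)[Y_t]$ in round $t$. Hence
$$\pi_\omega\prod_{t}f_t^\omega(a_t)[Y_t]\le\sum_{\omega'}w_{n+1}^{\omega'}\le\prod_tc_t[Y_t].$$
For $u,v$ determined by $Y_1,\dots,Y_{t-1}$, the conditional expectation of $\ln(u[Y_t]/v[Y_t])$ is $\mathrm{kl}(q_t,v)-\mathrm{kl}(q_t,u)$. Taking logarithms and expectations gives (4).

*Step 3: The drift of the target.* The factor $c_t[Y_t]$ has denominator $n-t+1$. Over the rounds with a sale, its numerator runs through $k,k-1,\dots,1$. Over the other rounds, it runs through $n-k,\dots,1$. On every path, therefore,
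$$\prod_tc_t[Y_t]=\binom nk^{-1}\qquad\text{and}\qquad\prod_tx[Y_t]=x^k(1-x)^{n-k}.$$
The expected logarithm of the ratio gives (5). Combining (4) and (5) gives (6). ∎

## C. Proof of Lemma 1

Let $x=k/n$, $\sigma=\bar S-x$ and $J=\lceil\log_2n\rceil$.

*Step 1: A coarse expert.* Set $T(u)=0$ if $|u|<2^{-J}$. If $2^{-j}\le|u|<2^{1-j}$ with $1\le j\le J$, set $T(u)=\mathrm{sign}(u)\,2^{-j-1}$, so that $|u|/4\le|T(u)|\le|u|/2$.

Let $h$ interpolate $T\circ\sigma$ linearly on the grid of step $2^{-2J-1}$. Then $g=x+h$ takes its values in $(0,1)$. Since $T\circ\sigma$ is monotone with at most $2J+1$ values, $h$ is described by at most $4J+2$ knots of depth at most $2J+1$. The expert $\omega=(h,0)$ thus has $\ln(1/\pi_\omega)=O(J^2)$.

*Step 2: Its relative error.* Let $a'$ be either endpoint of the grid cell containing $a$. Then $|\sigma(a)-\sigma(a')|\le2^{-J-1}$. If $h(a')\ne0$, then $\sigma(a)$ has the same sign as $h(a')$, and $|\sigma(a)|\ge|\sigma(a')|/2\ge|h(a')|$. Hence $h(a)$ always lies between $0$ and $\sigma(a)$.

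If $|\sigma(a)|\ge2^{1-J}$, both endpoints satisfy $|\sigma(a')|\ge\frac34|\sigma(a)|$, so $|h(a)|\ge|\sigma(a)|/6$. By convexity,
$$\mathrm{kl}(\bar S(a),g(a))\le\tfrac56\,\mathrm{kl}(\bar S(a),x).$$
Otherwise, (1) and $x(1-x)\ge1/(2n)$ give $\mathrm{kl}(\bar S(a),g(a))\le\mathrm{kl}(\bar S(a),x)\le8/n$.

We conclude by (6) with $\theta=5/6$ and $\zeta=8/n$, using $b(k/n)\ge1/(n+1)$. ∎

## D. Proof of Lemma 2

Let $x=k/n$, $L=\ln(2k)$ and $\nu(p)=\min\{p,\,r(p)/x\}$. Then $\mathrm{OPT}=k\nu^\star$, where $\nu^\star=\max\nu$.

If $x\ge q^\star$, the maximum is attained at $p^\star=p_\circ$. Otherwise it is attained at $p^\star=P(x)$, and $\nu(p)=p$ on $[0,p^\star]$. In both cases $\nu$ is concave on $[0,p^\star]$, and $\nu^\star-\nu(p)\le p^\star-p$ there.

*Step 1: Trials.* A *trial of size $M$ at price $p$* offers $M$ items at that price to $\lfloor M/x\rfloor$ buyers. Any sequence of trials of total size at most $k$ is feasible. The revenue of a trial is $M\hat\nu$, where $\hat\nu=p\min\{1,B/M\}$ and $B$ is binomial with mean in $[MS(p)/x-1,\ MS(p)/x]$. For $u\in(0,1]$,
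$$\mathbb P\bigl(|\hat\nu-\nu(p)|>u+1/M\bigr)\le2e^{-Mu^2/3}.\tag{8}$$
If $\mathbb EB\le M$, this follows from Bernstein's inequality. Otherwise $\nu(p)=p$, and we use that $B$ stochastically dominates a binomial variable of mean $M$.

A trial of size $M_i=\lceil24\cdot4^iL\rceil$ therefore has error at most $2^{-i}$, except with probability at most $1/(2k^2)$.

*Step 2: The algorithm.* Let $J=\max\{0,\lfloor\log_2(\sqrt k/(C_1L))\rfloor\}$ for a large universal $C_1$, and let $\ell_0=0$. In phase $j=0,\dots,J-1$, the candidates are $\ell_j$ and the prices
$$\ell_j+(15/16)^s(1-\ell_j),\qquad s=0,\dots,11(j+4).$$
For $i=0,\dots,j+4$, run a trial of size $M_i$ at each surviving candidate. Then delete the candidates whose $\hat\nu$ is more than $3\cdot2^{-i}$ below the largest one. At the end of the phase, let $\ell_{j+1}$ be the smallest survivor.

The phases have total size $O(L^24^J)$, which is less than $k$ when $J\ge1$ and $C_1$ is large. The remaining size is spent on one last trial at $\ell_J$.

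*Step 3: An invariant.* Assume that every trial in the phases has the accuracy given in Step 1. The complementary event has probability at most $1/k$. We show by induction that $\ell_j\le p^\star$ and $\nu^\star-\nu(\ell_j)\le2^{-j}$.

Let $p^\dagger$ be the largest candidate not exceeding $p^\star$. Either $p^\dagger-\ell_j\ge\frac{15}{16}(p^\star-\ell_j)$, or $p^\star-p^\dagger\le(15/16)^{11(j+4)}\le2^{-j-4}$. In both cases $\nu^\star-\nu(p^\dagger)\le2^{-j-4}$, by concavity in the first case.

At level $i$, the estimate for $p^\dagger$ is thus at least $\nu^\star-2\cdot2^{-i}$, while all estimates are at most $\nu^\star+2^{-i}$. So $p^\dagger$ survives, and every survivor has $\nu\ge\nu^\star-6\cdot2^{-i}$. Taking $i=j+4$ completes the induction.

*Step 4: Summing the losses.* By Step 3, a trial at level $i$ earns at least $M_i(\nu^\star-13\cdot2^{-i})$. Relative to $\nu^\star$ per unit of size, the phases lose $O(JL2^J)=O(\sqrt kL)$. By (8), the last trial loses at most $k2^{-J}+O(\sqrt k)=O(\sqrt kL)$ in expectation. ∎

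## E. Proof of Theorem 2

Let $z=P(x)\in(0,1)$. We have $\lambda>0$ because $R(q^\star)>R(x)$. Also $P'(x)=(\lambda-z)/x\le0$. Equality would give $R(q)\le zq$, that is, $P(q)\le z$, for $0<q<x$. This is impossible because $P$ is strictly decreasing. Hence the local inverse $S$ is differentiable at $z$, with $S'(z)=-\beta<0$. Note also that $\bar S\to S$ uniformly as $n\to\infty$.

### E.1. Upper Bound

*Step 1: $K(x)\le(1+o(1))\ln n$.* Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,\beta/4)$. Choose dyadic points $0<z_-<z<z_+<1$ such that, on a neighborhood of $I=[z_-,z_+]$,
$$|S(p)-x+\beta(p-z)|\le\gamma|p-z|\qquad\text{and}\qquad|S(p)-x|\le x(1-x)/4.$$

On $[0,z_-]\cup[z_+,1]$, choose a piecewise linear $h$ with dyadic knots, independent of $n$, such that $x+h\in(0,1)$ and
$$\mathrm{kl}(S,x+h)<\varepsilon\,\mathrm{kl}(S,x),\qquad|h(z_\pm)+\beta(z_\pm-z)|<2\gamma|z_\pm-z|,\qquad|h(z_\pm)|<\frac{x(1-x)}2.$$
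For small $\theta>0$, the function $(1-\theta)(S-x)$ has all these properties. By compactness, so does any close enough uniform approximation. For large $n$, the first inequality persists with $\bar S$ in place of $S$ and $g=k/n+h$ in place of $x+h$.

Extend $h$ to $I$ with one more knot $(z_n,0)$, where $z_n$ is a dyadic point of depth at most $\lceil\frac12\log_2n\rceil$ nearest to $z$. Only this knot depends on $n$, so $\omega=(h,0)$ satisfies
$$\ln(1/\pi_\omega)\le\tfrac12\ln n+O(\ln\ln n).$$
For large $n$, both slopes of $h$ on $I$ are within $2\gamma$ of $-\beta$. Uniformly over $a\in I$, we then have $g(a)(1-g(a))\ge x(1-x)/4$ and
$$|g(a)-\bar S(a)|\le3\gamma|a-z|+O(n^{-1/2}),\qquad|\bar S(a)-x|\ge\tfrac\beta2|a-z|-O(1/n).$$
By (1), it follows that on $I$,
$$\mathrm{kl}(\bar S,g)\le\frac{144\gamma^2}{\beta^2x(1-x)}\,\mathrm{kl}(\bar S,x)+O(1/n).$$
Take $\gamma$ so small that the coefficient is at most $\varepsilon$. Stirling's formula gives $\ln(1/b(x))=\frac12\ln n+O(1)$ when $k=xn+O(\sqrt n)$. Thus (6) yields $(1-\varepsilon)K(x)\le(1+o(1))\ln n$, and $\varepsilon$ was arbitrary.

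*Step 2: Large tracking errors are negligible.* This step uses the optimism of the experts. Let $e_t=q_t-c_t$. By (1), (5) and Step 1, $\mathbb E\sum_te_t^2=O(\ln n)$.

Fix a dyadic $\eta\in(0,1]$ and an expert $\omega=(h,\eta)$, independent of $n$, with $x+h\in(0,1)$ and $\|x+h-S\|_\infty<\eta$. For large $n$, its confidence interval always contains $q_t$. Its forecast $f=f_t^\omega(a_t)$ therefore lies between $q_t$ and $c_t$, within $2\eta$ of $q_t$. Hence
$$\mathrm{kl}(q_t,c_t)-\mathrm{kl}(q_t,f)=\int_f^{c_t}\frac{u-q_t}{u(1-u)}\,du\ \ge\ 2\,(e_t^2-4\eta^2)_+.$$
Since $e_t^4\le4\eta^2e_t^2+(e_t^2-4\eta^2)_+$, inequality (4) gives
$$\mathbb E\sum_te_t^4\le4\eta^2\,\mathbb E\sum_te_t^2+\tfrac12\ln(1/\pi_\omega).$$
As $\eta$ is arbitrary, $\mathbb E\sum_te_t^4=o(\ln n)$.

*Step 3: Large moves of the target are negligible.* From $c_{s+1}-c_s=(c_s-Y_s)/(n-s)$ we obtain
$$q_t-\frac kn=e_t-\sum_{s<t}\frac{e_s}{n-s}-Z_t,\qquad\text{where } Z_t=\sum_{s<t}\frac{Y_s-q_s}{n-s}.$$
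We have $\sum_{s<t}(n-s)^{-2}\le2/(n-t+1)$. The Hoeffding–Azuma inequality thus gives $\mathbb EZ_t^4=O((n-t+1)^{-2})$, which is summable over $t$.

For the middle term, we use the dual Hardy inequality (Hardy et al., 1952, Theorem 331): for $u_j\ge0$,
$$\sum_{m\ge1}\Bigl(\sum_{j\ge m}u_j/j\Bigr)^4\le4^4\sum_{j\ge1}u_j^4.$$
Take $u_j=|e_{n-j}|$ for $j<n$, and $u_j=0$ otherwise. Since $n(k/n-x)^4=o(1)$, we get
$$\mathbb E\sum_t(q_t-x)^4=O\Bigl(1+\mathbb E\sum_te_t^4\Bigr)=o(\ln n).$$

*Step 4: Conclusion.* As $q\to x$, we have $\mathrm{kl}(q,x)\sim(q-x)^2/(2x(1-x))$. For each $\varepsilon>0$, there is therefore a constant $C_\varepsilon$ such that, on $[0,1]$,
$$\Delta_x(q)\le(\Lambda+\varepsilon)\,\mathrm{kl}(q,x)+C_\varepsilon(q-x)^4.$$
Substituting this into (2) and using Steps 1 and 3 proves (a).

### E.2. Lower Bound

Fix $x$ and a detail-free strategy.

*Step 1: The null set.* Let $\mathcal G$ be the countable set of step functions $g:[0,1]\to[0,1)$ with rational breakpoints, with values that are rational or equal to $x$, and with $g(1)=0$. Let $\mathbb P_g$ be the law of the interaction when a price $p$ is accepted with probability $g(p)$. For rational $\varepsilon\in(0,1/4)$, define the events
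$$A_n=\Bigl\{\#\{t:g(p_t)\ne x\}\le n^\varepsilon\ \text{ and }\ k-n^\varepsilon\le\textstyle\sum_tY_t\le k\Bigr\},$$
$$A_n(u)=A_n\cap\bigl\{|p_t-u|\le n^{\varepsilon-1/2}\text{ in more than }n/2\text{ rounds}\bigr\}.$$

Under $\mathbb P_g$, we may write $Y_t=\mathbf 1_{\{U_t\le g(p_t)\}}$ with independent uniform variables $U_t$. On $A_n$, the $\mathrm{Binomial}(n,x)$ variable $\sum_t\mathbf 1_{\{U_t\le x\}}$ is within $2n^\varepsilon$ of $k$. Its point probabilities are $O(n^{-1/2})$, so
$$\mathbb P_g(A_n)=O(n^{\varepsilon-1/2}).\tag{9}$$

Two majorities of rounds always intersect. For each path, the set of $u$ for which $A_n(u)$ holds therefore has diameter at most $2n^{\varepsilon-1/2}$. Hence $\int_0^1\mathbb P_g(A_n(u))\,du=O(n^{2\varepsilon-1})$. By Fatou's lemma, for all $u$ outside a null set,
$$\liminf_{n\to\infty}\ n^{1-2\varepsilon}\,\mathbb P_g(A_n(u))<\infty.\tag{10}$$
Let $N$ be the union of these null sets over $g$ and $\varepsilon$. It does not depend on $F$.

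*Step 2: Regret bounds a divergence.* Let $F$ have $z\notin N$, and let $\mathbb P_F$ be the law of the interaction. We may assume $\Lambda>0$ and $\mathrm{Reg}=O(\ln n)$, since the claim is otherwise immediate. With $G(p)=R(x)+\lambda(S(p)-x)-r(p)$,
$$\mathrm{Reg}=\mathbb E\sum_tG(p_t)+\lambda\,\mathbb E\Bigl[k-\sum_tY_t\Bigr]+O(1).\tag{11}$$

The function $G$ is continuous, and $G(p)\sim\Lambda\,\mathrm{kl}(S(p),x)$ as $p\to z$. It is positive for $p\ne z$: the tangent at $x$ lies strictly above $R$ elsewhere on $[0,q^\star]$, and it keeps increasing beyond the maximizer $q^\star$. Thus $G(p)\ge c_0(p-z)^2$ on $[0,1]$ for some $c_0>0$.

Choose $g\in\mathcal G$ equal to $x$ on a small interval around $z$. Elsewhere on $[0,1)$, take it uniformly close to $(1-\theta)S+\theta x$ for a small $\theta>0$. We can thereby ensure that $\mathrm{kl}(S,g)\le(1+\varepsilon)G/\Lambda$ everywhere. The chain rule and (11) give
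$$\mathrm{KL}(\mathbb P_F,\mathbb P_g)=\mathbb E\sum_t\mathrm{kl}\bigl(S(p_t),g(p_t)\bigr)\le\frac{1+\varepsilon}\Lambda\,\mathrm{Reg}+O(1).\tag{12}$$

*Step 3: This divergence is large.* By (11), under $\mathbb P_F$, the expected number of unsold items is $O(\ln n)$. So is the expected number of rounds with $g(p_t)\ne x$. The expected number of rounds with $|p_t-z|>n^{\varepsilon-1/2}$ is $O(n^{1-2\varepsilon}\ln n)$. Markov's inequality gives $\mathbb P_F(A_n(z))\to1$.

For any event $A$, the data-processing inequality implies
$$\mathrm{KL}(\mathbb P_F,\mathbb P_g)\ge\mathbb P_F(A)\ln\frac1{\mathbb P_g(A)}-\ln2.\tag{13}$$
Taking $A=A_n(z)$ and using (10) and (12), we obtain $\limsup\mathrm{Reg}/\ln n\ge\Lambda(1-2\varepsilon)/(1+\varepsilon)$. Letting $\varepsilon\to0$ proves (b).

### E.3. Known Distribution

Posting $P(c_t)$ sells exactly $k$ items and gives $q_t=c_t$. Step 3 of Appendix B then gives $K(x)=\frac12\ln n+O(1)$. Steps 3 and 4 of Appendix E.1 apply with $e_t=0$, so the regret is at most $(\Lambda/2+o(1))\ln n$.

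For the converse, assume $\Lambda>0$ and take any strategy with regret $O(\ln n)$ for this $F$. Apply (13) with $A=A_n$. By (9) and (12), $\liminf\mathrm{Reg}/\ln n\ge\Lambda(1/2-\varepsilon)/(1+\varepsilon)$. This argument does not use the set $N$.

Finally, the auction that sells to the $k$ highest bidders at the $(k+1)$-st bid earns $k\,\mathbb EP(U)$, where $U\sim\mathrm{Beta}(k+1,n-k)$. Both $\mathbb E(U-x)$ and $\mathbb E(U-x)^2$ are $O(1/n)$. Moreover, $P(q)=z+P'(x)(q-x)+O((q-x)^2)$ on $[0,1]$. This auction therefore earns $kz-O(1)=\mathrm{OPT}-O(1)$, and no auction earns more than OPT. ∎

## F. Proof of Theorem 3

*Step 1: The strategy.* Give the no-purchase outcome a quota $k_0=n-\sum_{i\ge1}k_i$. Let $c_{t,i}$ be the remaining quota of outcome $i$ divided by $n-t+1$.

An expert is a map $g_i=e^{u_i}/\sum_je^{u_j}$, where $u_0,\dots,u_d$ are polynomials in $p$ with dyadic coefficients. Write its degree and coefficients in a self-delimiting binary code, and let $\pi_g=2^{-\text{length}}$. Weights are multiplied by the probability given to the observed outcome, and $f_t(p)$ is the weighted average forecast.

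Let $\mathcal A_t$ be the set of probability vectors supported on $\{i:c_{t,i}>0\}$. For $a\in\mathcal A_t$, define the prices $p_i(a)=1-a_i/\max_{0\le j\le d}a_j$. By Assumption 3, every outcome $i\in\{0,\dots,d\}$ with $a_i=0$ is impossible at $p(a)$.

By Brouwer's theorem, some $a\in\mathcal A_t$ equals the Euclidean projection of $a+c_t-f_t(p(a))$ onto $\mathcal A_t$. This $a$ maximizes the linear form $\langle\,\cdot\,,c_t-f_t(p(a))\rangle$ over $\mathcal A_t$. The maximum is nonnegative, because $\sum_{i:c_{t,i}>0}\bigl(c_{t,i}-f_{t,i}(p(a))\bigr)\ge0$. Hence $f_{t,i}(p(a))\le c_{t,i}$ whenever $a_i>0$. The strategy posts $p_t=p(a)$.

Each outcome $i$ then occurs exactly $k_i$ times. The argument of Appendix B applies with the multinomial probability $b=n!\prod_ix_i^{k_i}/k_i!$, for which $\ln(1/b)=O(\ln n)$. For every expert $g$,
$$K:=\mathbb E\sum_t\mathrm{KL}(D(p_t),x)\le\mathbb E\sum_t\mathrm{KL}\bigl(D(p_t),g(p_t)\bigr)+\ln\frac1{\pi_g}+O(\ln n).\tag{14}$$

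*Step 2: A good expert.* The point $z$ is interior, since $x$ is positive. By Assumption 3 and compactness, $\|D(p)-x\|_1\ge c_0\|p-z\|$ on the cube, for some $c_0>0$.

Let $\tilde D=(3D+x)/4$, so that $\mathrm{KL}(D,\tilde D)\le\frac14\mathrm{KL}(D,x)$ by convexity. Each $\ln\tilde D_i$ is continuous, and differentiable at $z$. It can therefore be written as $\ln x_i+\langle\psi_i(p),p-z\rangle$ with $\psi_i$ continuous.

Approximate $\psi_i$ uniformly within $\gamma$ by a fixed polynomial map. Round the coefficients of the resulting polynomial to $\lceil\log_2n\rceil$ binary places, and call the result $u_i$. This gives an expert with $\ln(1/\pi_g)=O(\ln n)$, for which $v_i=u_i-\ln\tilde D_i$ satisfies
$$|v_i(p)|\le\tau(p):=\gamma\|p-z\|+O(1/n).$$
By Hoeffding's lemma,
$$\mathrm{KL}(D,g)-\mathrm{KL}(D,\tilde D)=\ln\sum_i\tilde D_ie^{v_i}-\sum_iD_iv_i\le\tau\|D-x\|_1+\tau^2/2.$$
For small $\gamma$, Pinsker's inequality bounds the right side by $\frac14\mathrm{KL}(D,x)+O(1/n)$. Then (14) gives $K\le K/2+O(\ln n)$, and hence $\mathbb E\sum_t\|p_t-z\|^2=O(\ln n)$.

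*Step 3: Revenue.* Since the Jacobian is invertible, there is a vector $\lambda$ such that $r-\langle\lambda,D\rangle$ has zero gradient at $z$. This function is bounded, and $C^2$ near $z$. For some constant $C$ and all $p$,
$$r(p)\ge r(z)+\langle\lambda,D(p)-x\rangle-C\|p-z\|^2.$$
We sum over the rounds and take expectations. Since $\mathbb E\sum_tD(p_t)=(k_0,\dots,k_d)=nx+O(1)$, the expected revenue is at least $nr(z)-O(\ln n)$. ∎
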